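\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}

\begin{document}

\title{On Unavoidable Degenerate Simplex Pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A pivot of the simplex algorithm involves two choices: the variable that enters the basis and, if the ratio test has ties, the variable that leaves it. Kukharenko and Sanit\`a showed that a rule in control of both choices can leave any non-optimal vertex of a linear program (LP) with $n$ variables and $m$ equations after at most $n-m-1$ degenerate pivots.

We prove that control of only one of the two choices is not enough. If ties in the ratio test are broken by the largest pivot element, there are LPs on which \emph{every} entering rule, regardless of its knowledge and computing power, performs $2^{\Omega(n^{1/4})}$ consecutive degenerate pivots. If the entering variable is chosen by Dantzig's rule, the same holds for \emph{every} leaving rule. The two bounds are exponential in $n-m$ and in $m$, respectively. We also show that, however ties are broken, some entering rule leaves a non-optimal vertex after $2^{O(\sqrt m)}$ pivots.
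\end{abstract}

\section{Introduction}

The simplex algorithm \cite{dantzig} solves a linear program (LP) by moving from one feasible basis to the next. In each step, called a \emph{pivot}, an \emph{entering rule} selects a variable with negative reduced cost, and the minimum ratio test determines the variable that it replaces. At a degenerate vertex, many variables can attain the minimum ratio zero, and a \emph{leaving rule} has to select one of them. Such a pivot is \emph{degenerate}: it changes the basis but not the vertex. A long sequence of degenerate pivots is known as \emph{stalling}.

Kukharenko and Sanit\`a \cite{KS} proved that stalling can always be avoided. For an LP in standard equality form with $n$ variables and $m$ equations, their rule leaves any non-optimal vertex after at most $n-m-1$ degenerate pivots, given an improving feasible direction. Short pivot sequences of a related kind appear in the earlier work of Fukuda and Terlaky \cite{FT}. The approach of \cite{KS} has since been used to follow shadow edges \cite{BKS} and to obtain polynomially long pivot sequences on all $0/1$-polytopes \cite{sanita}. All these rules dictate the entering and the leaving variable together.

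In implementations, the two choices are usually made separately and for different reasons. Ties in the ratio test are commonly broken in favor of the \emph{largest pivot element}, for the sake of numerical stability (see \cite{harris,expand,HM}). The classical remedies for degeneracy, such as the lexicographic rule \cite{DOW}, Wolfe's method \cite{wolfe} and perturbations of the right-hand side, act on the ratio test and keep the entering rule as it is. This raises two questions. Can a good entering rule prevent stalling under the largest pivot rule? And can a good leaving rule prevent stalling under a standard entering rule?

The known lower bounds answer neither question. Examples of stalling and cycling, such as those of Cunningham \cite{cunningham} and of Hall and McKinnon \cite{HM}, are tailored to a particular entering rule combined with a particular leaving rule. Lower bounds in the tradition of Klee and Minty \cite{KM,AZ} have been extended to whole families of entering rules \cite{black,DM,DLMM}. However, a superpolynomial bound for \emph{all} entering rules on non-degenerate LPs would refute the monotone polynomial Hirsch conjecture.

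We show that the answer to both questions is negative. The proofs are given in Sections~\ref{sec:construction} and~\ref{sec:lower}.

\begin{theorem}\label{th:entering}
For all integers $d\ge2$ and $L\ge1$ one can construct, in time polynomial in $d$ and $L$, an LP $\min\{c^Tx: Ax=b,\ x\ge0\}$ over a polytope, with $A\in\Q^{m\times n}$, $n=\Theta(Ld^3)$ and $n-m=d+1$, and a basis of a non-optimal vertex with the following property.

If ties in the ratio test are broken by the largest pivot element, then the first $\binom{d+L}{d}$ simplex pivots from this basis are degenerate, however the entering variables are chosen.
\end{theorem}

\begin{theorem}\label{th:leaving}
For all integers $d\ge2$ and $L\ge1$ one can construct, in time polynomial in $d$ and $L$, an LP of the same form over a polytope, with $n=\Theta(Ld^3)$ and $m=d+1$, and a basis of a non-optimal vertex with the following property.

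If the entering variables are chosen by Dantzig's rule, then the first $\binom{d+L}{d}$ simplex pivots from this basis are degenerate, however the leaving variables are chosen.
\end{theorem}

For $L=d$, both bounds are at least $2^d=2^{\Omega(n^{1/4})}$. The instances do not depend on the rule that is left free. In Theorem~\ref{th:entering}, a single LP therefore defeats steepest edge, the shadow vertex rules, all randomized and history-based rules, and also rules that are told an optimal solution. To our knowledge, this is the first superpolynomial lower bound that holds for every entering rule under a standard ratio test. No bound of this size is possible under the lexicographic leaving rule. That rule simulates a simple polytope, on which a monotone path of quasi-polynomial length to the optimum always exists \cite{kalai-height,KK}.

In Section~\ref{sec:upper} we complement Theorem~\ref{th:entering} with an upper bound.

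\begin{theorem}\label{th:upper}
Consider an LP in standard equality form and a basis of a non-optimal vertex in which $k$ basic variables are zero. There is an entering rule that, however ties in the ratio test are broken, leaves the vertex within
$$\min\Big\{(k+1)\,e^{\pi\sqrt{2k/3}},\ \binom{k+n-m-1}{k}\Big\}$$
simplex pivots.
\end{theorem}

Thus the bound of Theorem~\ref{th:entering} cannot be raised beyond $2^{O(\sqrt n)}$. For fixed $n-m\ge3$, the two theorems match up to a constant factor. In the worst case, the best entering rule needs $\Theta(n^{\,n-m-1})$ degenerate pivots under the largest pivot rule, compared with at most $n-m-1$ when it may also break the ties.

\section{A stalling construction}\label{sec:construction}

Theorems~\ref{th:entering} and~\ref{th:leaving} are dual to each other, and both follow from one statement about systems of linear inequalities. In this section we formulate that statement, explain the idea behind it, and prove it.

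\subsection{Preliminaries}

We write $[d]=\{1,\dots,d\}$, $e_j$ for the $j$-th unit vector and $\one$ for the all-ones vector. Consider an LP
\begin{equation}\label{eq:LP}
\min\{c^Tx: Ax=b,\ x\ge0\},
\end{equation}
where $A\in\R^{m\times n}$ has rank $m$. For a feasible basis $B$ with basic solution $x$, let $N=[n]\setminus B$, $\overline A=A_B^{-1}A_N$ and $\overline c_N^T=c_N^T-c_B^T\overline A$. A \emph{simplex pivot} selects an entering index $f\in N$ with $\overline c_f<0$, and a leaving index $g\in B$ that minimizes $x_g/\overline A_{gf}$ subject to $\overline A_{gf}>0$. It is degenerate if $x_g=0$. \emph{Dantzig's rule} selects an $f$ with minimum $\overline c_f$. The \emph{largest pivot rule} selects, among the indices that attain the minimum ratio, a $g$ with maximum $\overline A_{gf}$. Our results hold however any remaining ties are resolved.

Now let $a_s^Tp\ge h_s$, $s\in S$, be a feasible system of inequalities in $p\in\R^d$. The \emph{violation} of $s$ at $p$ is $v_s(p)=h_s-a_s^Tp$. A \emph{frame} is a set $K\subseteq S$ of $d$ inequalities with linearly independent normals, and $p(K)$ is the point at which all of them are tight. If $p(K)$ is infeasible, an \emph{exchange} at $K$ consists of two steps:
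\begin{enumerate}
\item select an inequality $s$ of maximum violation at $p(K)$, and write $a_s=\sum_{g\in K}\alpha_ga_g$;
\item select \emph{any} $g\in K$ with $\alpha_g>0$, and pass to the frame $(K\setminus\{g\})\cup\{s\}$.
\end{enumerate}
We say that $s$ \emph{replaces} $g$. Some $\alpha_g$ is positive, since otherwise the inequalities in $K\cup\{s\}$ would have no common solution. A \emph{run} is a sequence of exchanges that continues as long as the current point is infeasible.

\begin{theorem}\label{th:system}
For all $d\ge2$ and $L\ge1$ one can construct, in time polynomial in $d$ and $L$, a feasible rational system in $\R^d$ with the following properties.
\begin{itemize}
\item[(a)] It consists of the \emph{floors} $p_j\ge1$, $j\in[d]$, and of $L(d^3+d)$ further inequalities. For each of the latter, $a_s$ is non-negative, has one, two or three non-zero entries, and satisfies $\one^Ta_s<h_s$.
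\item[(b)] Every run that starts from the frame of floors has at least $\binom{d+L}{d}$ exchanges.
\end{itemize}
\end{theorem}

\subsection{A geometric intuition}

Call an inequality whose normal is a positive multiple of $e_j$ a \emph{bound on $j$}. Suppose for a moment that we could select the entering inequalities ourselves, while an opponent selects the leaving ones. Start in the plane from the frame $\{p_1\ge10,\ p_2\ge10\}$, and let $p_1+p_2\ge30$ enter. The opponent has to give up one of the bounds, say the second. Now let $p_1\ge40$ enter. It can only replace $p_1\ge10$, and the point slides along the line $p_1+p_2=30$ to $(40,-10)$. All the work that was needed to raise $p_2$ to $10$ has to be done again. The opponent decides which coordinate is reset, but cannot protect both.

In dimension $d$, we steer the frame into a \emph{star}: a bound on one coordinate $i$, the center, and inequalities with normals $e_i+\omega e_j$ for the other coordinates $j$, the leaves. Raising the center then resets all leaves at once. The opponent chooses the center, and so saves only one coordinate. Repeating this at $L$ different scales gives Pascal's recursion for the number of exchanges.

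The star grows by one coordinate $\ell$ at a time. We first add a multiple of $e_\ell$ to the normals of the leaves, one by one, and then let $e_i+e_\ell$ enter. If the opponent drops the bound on $\ell$ at some point, $i$ remains the center. Otherwise every normal of the star contains $e_\ell$, and $\ell$ becomes the center. In both cases, a sequence of exchanges in which the opponent has no choice restores the shape of a star.

The main difficulty is that we cannot select the entering inequalities. The system must contain the answers to all possible moves of the opponent, and the unused answers are often violated too. We resolve this by making all cuts very deep and scaling them so that their violations are close to $1$. The most violated inequality is then the first one, in a fixed order, whose left-hand side is below a threshold far smaller than its right-hand side. The unused answers may stay violated, as long as they stay above their thresholds.

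\subsection{The system}

The system depends on a parameter $M$. Until the end of the proof we treat $M$ as infinitely large, that is, we compute in the ordered field of rational functions in $\sqrt M$. For $\varphi\ne0$, the \emph{degree} $\deg\varphi$ is defined by $|\varphi|=\Theta(M^{\deg\varphi})$. The degree of a sum of positive terms is the largest of their degrees, and the elements of $\Q(M)$ have integer degree.

Apart from the floors, the inequalities are grouped into \emph{levels} $r\in[L]$, and each level into \emph{stages} $\ell\in[d]$. Let
$$G_\ell=M^{2\ell+2}\ \ (\ell<d),\qquad G_d=M^{2d+4},\qquad Q_r=(G_1\cdots G_d)^r\ \ (0\le r\le L).$$
Stage $\ell$ of level $r$ is written in the coordinates $q=p/U$, where $U=Q_{r-1}G_1\cdots G_{\ell-1}$ is the \emph{unit} of the stage. For $i,j\in[\ell]$ it uses the following numbers, whose dependence on $\ell$ we suppress:
\begin{gather*}
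\omega_i=4^\ell M^{i+1},\qquad W=\omega_\ell,\qquad H=MW,\\
u_i=M^{\ell+1-i},\qquad \kappa_i=\frac{\omega_i}{2W}=\frac{M^{i-\ell}}{2},\qquad t_{ij}=H+jM\omega_i .
\end{gather*}
The stage consists of the six blocks of Table~\ref{tab:stage}. We use the name of an inequality also for its vector of coefficients in the table, so that, for instance, $\sC_i=e_i+e_\ell$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lllc}
\toprule
Name & Inequality & Indices & Threshold\\
\midrule
$\sA_{ij}$ & $q_i+\kappa_iq_\ell+\omega_iq_j\ge t_{ij}$ & $i,j\in[\ell-1]$, $i\ne j$ & $1$\\
$\sB_{ij}$ & $q_i+4\omega_iq_j\ge4t_{ij}-3(W-u_i)-2M$ & $i,j\in[\ell-1]$, $i\ne j$ & $1$\\
$\sC_i$ & $q_i+q_\ell\ge W$ & $i\in[\ell-1]$ & $0$\\
$\sD_i$ & $q_i\ge W-u_i$ & $i\in[\ell]$ & $0$\\
$\sE_{ij}$ & $q_i+4\omega_iq_j\ge4WH$ & $i,j\in[\ell]$, $i\ne j$ & $\ell+2$\\
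$\sF_i$ & $q_i\ge G_\ell$ & $i\in[d]$ & $\ell+1$\\
\bottomrule
\end{tabular}
\medskip
\caption{The inequalities of stage $\ell$.}
\label{tab:stage}
\end{table}

Stage $\ell$ has $3\ell^2-5\ell+3+d$ inequalities, so a level has $d^3+d$. We number them $s=1,\dots,L(d^3+d)$ by increasing level, then by increasing stage, and then by block from $\sA$ to $\sF$. Within a block we order them by \emph{decreasing} $i$, and then by \emph{decreasing} $j$.

An inequality is \emph{triggered} at a point $p>0$ if the degree of its left-hand side in Table~\ref{tab:stage} is at most its threshold. Its \emph{depth} $\Delta_s$ is the degree of its right-hand side minus its threshold. All depths in stage $\ell$ equal $\ell+1$, except that block $\sF$ of stage $d$ has depth $d+3$. Hence the depths are non-decreasing within each level.

It remains to scale the inequalities. Let $\varphi_s(p)$ be the left-hand side of inequality $s$ divided by its right-hand side, and put
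$$\eta_s=M^{1/2-\Delta_s},\qquad h_s=1-\sum_{s'<s}\eta_{s'},\qquad a_s^Tp=h_s\varphi_s(p).$$
Then $\frac12<h_s\le1$ and $v_s(p)=h_s-h_s\varphi_s(p)$. The floors are not scaled. Scaling changes neither the signs of the coefficients $\alpha_g$ nor the points $p(K)$, which therefore lie in $\Q(M)^d$.

Two properties can be read off the table. First, in each row the coefficients sum to less than the right-hand side. Since $U\ge1$, this gives $\one^Ta_s<h_s$. Second, each row has a coefficient equal to $1$ and a right-hand side of at most $G_d$. Since $UG_d\le Q_r$,
\begin{equation}\label{eq:satisfied}
\text{every point $p\ge Q_r\one$ satisfies the floors and all levels up to $r$.}
\end{equation}
In particular, the system is feasible. The next lemma identifies the entering inequality.

\begin{lemma}\label{lem:select}
Let $p\in\Q(M)^d$.
\begin{itemize}
\item[(a)] If $p\ge Q_{r-1}\one$ and some inequality of level $r$ is triggered, then the first triggered inequality of level $r$ is violated, and it is the unique inequality of maximum violation.
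\item[(b)] If $p$ has a negative coordinate, then the inequalities of maximum violation are the floors of the smallest coordinates of $p$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $s$ be the first triggered inequality of level $r$. Then $\deg\varphi_s(p)\le-\Delta_s<\deg\eta_s$, so $v_s(p)>h_s-\eta_s>0$. The floors and the lower levels are satisfied by \eqref{eq:satisfied}. For $s'>s$ we have $v_{s'}(p)\le h_{s'}\le h_s-\eta_s<v_s(p)$.

Finally, let $s'<s$ belong to level $r$. It is not triggered and $\deg\varphi_{s'}(p)$ is an integer, so $\deg\varphi_{s'}(p)\ge1-\Delta_{s'}>\deg\eta_{s'}$. Since depths do not decrease, the sum $\eta_{s'}+\dots+\eta_s$ has the same degree as $\eta_{s'}$. Therefore
$$v_{s'}(p)=h_{s'}-h_{s'}\varphi_{s'}(p)<h_{s'}-(\eta_{s'}+\dots+\eta_s)=h_s-\eta_s<v_s(p).$$

(b) Let $-\lambda<0$ be the smallest coordinate. Its floor has violation $1+\lambda$. An inequality that is not a floor has violation at most $h_s+\lambda\one^Ta_s<1+\lambda$. \qed
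\end{proof}

\subsection{Proof of Theorem~\ref{th:system}}

Fix a level $r$ and a non-empty set $I\subseteq[d]$ of \emph{active} indices. We call a frame an \emph{$\ell$-star} if it contains one inequality for each index, as follows, where $q$ and $\omega_i$ refer to stage $\ell$ of level $r$.
\begin{itemize}
\item Every $j\notin I$ has a bound, and $p_j\ge Q_r$.
\item Every $j\in I$ with $j\ge\ell$ has a bound, and $q_j=1$.
\item If $I\cap[\ell-1]\ne\emptyset$, then one index $i$ of this set, the \emph{center}, has a bound, and $q_i=1$. Every other index $j$ of this set is a \emph{leaf}. It has an inequality with normal $e_i+\omega_ie_j$, and $q_j$ is positive of degree $-i$.
\end{itemize}

\begin{lemma}\label{lem:stage}
Every run that starts from an $\ell$-star reaches the following frame, without changing the bounds on the inactive indices.
\begin{itemize}
\item[(a)] If $\ell<d$, an $(\ell+1)$-star.
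\item[(b)] If $\ell=d$, a frame of $d$ bounds in which $p_j=Q_r$ for one index $j\in I$, and $p_j=1$ for all other $j\in I$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with two observations. First, an inactive index $j$ has $\deg q_j\ge2d+4$, while all coefficients in Table~\ref{tab:stage} have degree at least $1-d$ and all thresholds are at most $d+2$. So no inequality that involves an inactive index is triggered. The bounds on these indices have coefficient $\alpha_g=0$ in all exchanges below, and stay in the frame.

Second, the computations below show that all coordinates are positive and satisfy $\deg q_j\ge1-\ell$, until an inequality of block $\sF$ of stage $d$ enters. If $\ell\ge2$, each coordinate then has degree at least $2\ell+1-\ell\ge\ell'+2$ in the unit of any stage $\ell'<\ell$ of level $r$. Hence $p\ge Q_{r-1}\one$. Moreover, the left-hand sides of stage $\ell'$ have degree at least $\ell'+2$, and at least $\ell'+4$ in block $\sE$, so none of these inequalities is triggered. If $\ell=1$, there is no earlier stage, and $p\ge Q_{r-1}\one$ holds because coordinates only increase. By Lemma~\ref{lem:select}(a), the entering inequality is therefore the first triggered one of stage $\ell$, whenever there is one.

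Suppose that $I\cap[\ell-1]=\emptyset$. Then all inequalities of blocks $\sA$, $\sB$, $\sC$ and $\sE$ involve an inactive index. If $\ell\in I$, then $\sD_\ell$ replaces the bound on $\ell$. After that, $\sF_j$ replaces the bound on $j$ for each $j\in I$. This gives the claimed frame, with center $\ell$ if $\ell\in I$.

From now on, let $i$ be the center and $J$ the set of leaves. We call a leaf \emph{old} as long as its initial inequality is in the frame. Note that
\begin{equation}\label{eq:AB}
\text{$\sA_{i'j}$ and $\sB_{i'j}$ can be triggered only if $\deg q_j\le-i'$.}
\end{equation}
In Steps A and B, the old leaves have degree $-i$ and all other coordinates have non-negative degree. So, while an old leaf exists, we only need to consider $i'=i$: inequalities with $i'>i$ are not triggered, and those with $i'<i$ come later in their block.

\smallskip
\textbf{Step A.} Suppose that $\ell\in I$, that the bound on $\ell$ is in the frame, and that an old leaf exists. Then $q_i=q_\ell=1$, and the first triggered inequality is $\sA_{ij}$ for the largest old leaf $j$. Since
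$$\sA_{ij}=(e_i+\omega_ie_j)+\kappa_ie_\ell,$$
it replaces either the inequality of $j$ or the bound on $\ell$. In the first case, $q_j=(t_{ij}-1-\kappa_i)/\omega_i$ is positive of degree $\ell+1-i$. We then call $j$ an \emph{$\sA$-leaf}, and the step repeats.

In the second case we say that $\ell$ is \emph{captured} by the leaf $k:=j$. Then $q_k$ is unchanged, $\kappa_iq_\ell=t_{ik}-1-\omega_iq_k$ is positive of degree $\ell+2$, and every $\sA$-leaf $j$ has $j>k$ and $q_j=q_k+(j-k)M$. Observe that no inequality of block $\sA$ is triggered while $\deg q_\ell\ge\ell+1$, because then $\deg(\kappa_{i'}q_\ell)\ge2$ for all $i'$. This applies after a capture, and also if $\ell\notin I$.

\smallskip
\textbf{Step B.} Old leaves remain only if $\ell$ was captured or is inactive. In this case the first triggered inequality is $\sB_{ij}$ for the largest old leaf $j$. Since
$$\sB_{ij}=4(e_i+\omega_ie_j)-3e_i,$$
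it replaces the inequality of $j$, and $q_j$ becomes positive of degree $\ell+1-i$. We then call $j$ a \emph{$\sB$-leaf}. If $\ell$ was captured by $k$, then $k$ is treated first. From then on $\sA_{ik}$ and $\sB_{ik}$ are both tight, which gives
\begin{equation}\label{eq:captured}
3q_i+4\kappa_iq_\ell=3(W-u_i)+2M .
\end{equation}
As $q_i=1$, the term $\kappa_iq_\ell$ is positive of degree $\ell+1$. So block $\sA$ remains untriggered, and the step repeats until no old leaf is left.

From this point until Step E, $q_i$ has degree at most $\ell+1$, and so does $\kappa_iq_\ell$ if $\ell\in I$. The right-hand sides of $\sA_{ij}$ and $\sB_{ij}$ have degree $\ell+2$. Hence, during this time,
\begin{equation}\label{eq:leaves}
q_j>0\quad\text{and}\quad\deg q_j=\ell+1-i\ge2\qquad\text{for all }j\in J .
\end{equation}
By \eqref{eq:AB}, nothing in blocks $\sA$ and $\sB$ is triggered.

\smallskip
\textbf{Step C.} If $\ell$ was captured or is inactive, then $\deg q_\ell>0$ and nothing in block $\sC$ is triggered. We put $i^*=i$. Otherwise $q_i=q_\ell=1$, and $\sC_i$ is the only triggered inequality of its block. It replaces the bound on $i$ or the bound on $\ell$. Let $i^*\in\{i,\ell\}$ be the index whose bound stays. The other coordinate becomes $W-1$, so $\sC_i$ is no longer triggered.

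\smallskip
\textbf{Step D.} Now $i^*$ is the only index in $[\ell]$ whose coordinate has degree at most $0$. Hence $\sD_{i^*}$ replaces the bound on $i^*$, and $q_{i^*}=W-u_{i^*}$. If $\ell\in I$, the coordinate of the other index in $\{i,\ell\}$ becomes $u_{i^*}$. This follows from the tightness of $\sC_i$ or, after a capture, from \eqref{eq:captured} and the identity $4\kappa_iu_i=2M$.

All of $q_1,\dots,q_\ell$ now have positive degree. This remains so below, and therefore nothing in blocks $\sA$ to $\sD$ is triggered again.

\smallskip
\textbf{Step E.} The inequality $\sE_{i'j}$ can be triggered only if $\deg q_j\le\ell+1-i'$. For $i'=i^*$ this condition is also sufficient, because $\deg q_{i^*}=\ell+1$. We distinguish two cases.

\smallskip
\emph{Case I: $i^*=i$.} All of $q_1,\dots,q_\ell$ have degree at least $\ell+1-i$, with equality for the leaves and, if it is active, for $\ell$. So nothing with $i'>i$ is triggered. If $\ell\in I$, then $\sE_{i\ell}$ enters first. Depending on whether the frame contains $\sC_i$ or $\ell$ was captured by $k$, we have
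$$\sE_{i\ell}=4\omega_i\,\sC_i-(4\omega_i-1)e_i\qquad\text{or}\qquad\sE_{i\ell}=8W\sA_{ik}-2W\sB_{ik}-(6W-1)e_i .$$
Hence it replaces $\sC_i$ or $\sA_{ik}$, respectively. Afterwards $\kappa_iq_\ell=H/2-q_i/(8W)$. An $\sA$-leaf $j$ thus has $\omega_iq_j=t_{ij}-q_i-\kappa_iq_\ell=(1+o(1))H/2$, and \eqref{eq:leaves} still holds.

Next, the inequalities $\sE_{ij}$ with $j\in J$ enter one by one. For a $\sB$-leaf, $\sE_{ij}$ has the same normal as $\sB_{ij}$ and replaces it. An $\sA$-leaf exists only if $\ell\in I$, and then
$$\sE_{ij}=4\sA_{ij}-\frac1{2W}\,\sE_{i\ell}-\Big(3-\frac1{2W}\Big)e_i$$
shows that $\sE_{ij}$ replaces $\sA_{ij}$. Each of these exchanges increases $q_j$ and changes no other coordinate.

\smallskip
\emph{Case II: $i^*=\ell$.} Here all leaves are $\sA$-leaves, the frame contains $\sC_i$, and $q_i=u_\ell=M$. The inequalities $\sE_{\ell j}$ come first in their block, and $\sE_{\ell j}$ is triggered exactly if $\deg q_j\le1$. By \eqref{eq:leaves}, this holds only for $j=i$. Since
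$$\sE_{\ell i}=4W\sC_i-(4W-1)e_\ell,$$
it replaces $\sC_i$, and $q_i$ becomes $H-q_\ell/(4W)$. This cancels the leading term of $t_{ij}$. Indeed, as $0<q_\ell<W$, every $j\in J$ now has
$$q_j=\frac{t_{ij}-q_i-\kappa_iq_\ell}{\omega_i}=jM+\frac{q_\ell}{4W\omega_i}-\frac{q_\ell}{2W}=jM+O(1).$$
So these coordinates are positive of degree $1$, and the inequalities $\sE_{\ell j}$ with $j\in J$ enter one by one. Since
$$\sE_{\ell j}=\frac{4W}{\omega_i}\,\sA_{ij}-\frac1{\omega_i}\,\sE_{\ell i}-\Big(1-\frac1{\omega_i}\Big)e_\ell,$$
each of them replaces $\sA_{ij}$. It increases $q_j$ and changes no other coordinate.

\smallskip
In both cases, the frame now contains $\sE_{i^*j}$ for every $j\in J^*:=(I\cap[\ell])\setminus\{i^*\}$, so that
\begin{equation}\label{eq:star}
q_j=\frac{4WH-q_{i^*}}{4\omega_{i^*}}\qquad\text{for all }j\in J^* .
\end{equation}
These coordinates have degree $2\ell+2-i^*\ge\ell+2$, and $\deg q_{i^*}=\ell+1$. Hence nothing in block $\sE$ is triggered any more.

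\smallskip
\textbf{Step F.} The inequality $\sF_j$ is triggered exactly for the active $j>\ell$ and for $j=i^*$. Each of these replaces the bound on $j$, the one for $i^*$ last. Then $q_{i^*}=G_\ell$, and \eqref{eq:star} still holds.

Let $\ell<d$. Then $\deg G_\ell=2\ell+2<\deg(WH)$, so the coordinates in $J^*$ stay positive and keep their degree. Passing to the next stage multiplies the unit by $G_\ell$ and $\omega_{i^*}$ by $4$. In the new unit, the coordinates in $J^*$ have degree $-i^*$, and the other active coordinates equal $1$. The frame is thus an $(\ell+1)$-star with center $i^*$.

Let $\ell=d$. Then $p_{i^*}=Q_r$. Since $\deg G_d>\deg(WH)$, all coordinates in $J^*$ are negative. By Lemma~\ref{lem:select}(b), the floor of some $j\in J^*$ enters. As $4\omega_{i^*}e_j=\sE_{i^*j}-e_{i^*}$, it replaces $\sE_{i^*j}$, which sets $p_j=1$ and changes no other coordinate. This repeats until $p_j=1$ for all $j\in J^*$. \qed
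\end{proof}

We can now count the exchanges.

\begin{proof}[of Theorem~\ref{th:system}]
Feasibility and part (a) were verified when the system was defined. For part (b), consider a frame of $d$ bounds whose point has coordinates in $\{Q_0,\dots,Q_L\}$. We say that $j$ has \emph{height} $r$ if $p_j=Q_r$. In the frame of floors all heights are $0$. Suppose that the minimum height is $r-1<L$, and let $I$ be the set of indices that attain it. Then the frame is a $1$-star for $r$ and $I$. Applying Lemma~\ref{lem:stage} for $\ell=1,\dots,d$, we see that the run reaches a frame of bounds in which one index of $I$ has height $r$, the other indices of $I$ have height $0$, and the remaining heights are unchanged. We call this a \emph{round}.

Let $R(k,r)$ be the number of rounds needed to bring $k$ indices from height $0$ to height $r$, when all other indices have height at least $r$. The $k$ indices must first all reach height $r-1$. The next round promotes one of them and resets the other $k-1$. Therefore, whichever indices are promoted,
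$$R(k,r)=R(k,r-1)+1+R(k-1,r),\qquad R(k,0)=R(0,r)=0 .$$
It follows that $R(d,L)=\binom{d+L}{d}-1\ge1$. Every round has at least two exchanges, one from block $\sD$ and one from block $\sF$, and (b) follows.

It remains to replace $\mu=\sqrt M$ by an integer. Multiply all inequalities by one common positive denominator. Their entries become integer polynomials in $\mu$ whose degrees and coefficient lengths are polynomial in $d$ and $L$. The possible runs are determined by which sets are frames, by the signs of the coefficients $\alpha_g$, and by the signs of the violations and of their differences. By Cramer's rule, all of these are given by signs of determinants of order at most $d+1$ in those polynomials and their differences. Each such determinant is an integer polynomial with coefficients bounded in absolute value by $2^{\mathrm{poly}(d,L)}$. By Cauchy's bound on the roots, there is an integer $\mu=2^{\mathrm{poly}(d,L)}$ at which every non-zero one of them has the sign of its leading coefficient. The same applies to the inequalities that certify (a) and feasibility. This value of $\mu$ yields a rational system of polynomial size with the same runs. \qed
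\end{proof}

\section{Exploiting the construction for lower bounds}\label{sec:lower}

Let $a_s^Tp\ge h_s$, $s\in S$, be the system of Theorem~\ref{th:system}, and let $K_0$ be its frame of floors. We use its inequalities first as the rows of an LP, and then as the columns.

\begin{proof}[of Theorem~\ref{th:entering}]
Consider the following LP in the variables $y_0\in\R$ and $y\in\R^d$:
\begin{equation}\label{eq:rows}
\begin{array}{rl}
\min & -y_0\\
\text{s.t.} & w_s:=a_s^Ty-h_sy_0\ge0\quad(s\in S),\\
& \sigma:=1-y_0-\one^Ty\ge0,\qquad y_0\ge0 .
\end{array}
\end{equation}
The floors read $y_j\ge y_0$, so the feasible region is a polytope. Using them to eliminate $y$, we obtain an LP of the form \eqref{eq:LP} in the $n=|S|+2$ variables $(w,y_0,\sigma)$, with $n-m=d+1$. The origin $(y,y_0)=0$ is a vertex. It is not optimal, because a small multiple of $(p,1)$ is feasible for any solution $p$ of the system.

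Start from the basis whose non-basic variables are $y_0$ and $w_g$, $g\in K_0$. Only $y_0$ can enter. In general, suppose that we are at the origin, that an entering variable has been selected, and that the other non-basic variables are $w_g$, $g\in K$, for a frame $K$. The direction of the pivot keeps these at zero and increases $y_0$. It is therefore $(y,y_0)=\theta\,(p(K),1)$ for some $\theta>0$, and the entry of the pivot column in the row of $w_s$ is $\theta\,v_s(p(K))$.

Let $p(K)$ be infeasible. Since $\sigma=1$ and $y_0$ does not decrease, the minimum ratio is zero, and it is attained exactly by the $w_s$ with $v_s(p(K))>0$. So the pivot is degenerate, and the largest pivot rule selects an $s$ of maximum violation. The new non-basic variables are $w_s$ and $w_g$, $g\in K$. Writing $a_s=\sum_{g\in K}\alpha_ga_g$, we have $v_s(p(K))=h_s-\sum_{g\in K}\alpha_gh_g$, and hence
$$v_s(p(K))\,y_0=\sum_{g\in K}\alpha_gw_g-w_s .$$
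The variables with negative reduced cost are thus exactly the $w_g$ with $\alpha_g>0$. Whichever of them is selected next, the other non-basic variables correspond to the frame $(K\setminus\{g\})\cup\{s\}$, which arises from $K$ by an exchange. The successive frames form a run, and Theorem~\ref{th:system}(b) gives the claim. \qed
\end{proof}

\begin{remark}
The degeneracy in \eqref{eq:rows} is caused by redundant inequalities, but this is not essential. Add variables $\xi_1,\xi_2\ge0$ with a common cost $\Gamma$, and subtract $\xi_1+\xi_2$ from $\sigma$. For each $s=1,\dots,L(d^3+d)$, subtract $(\one^Ta_s)(2s\xi_1-s^2\xi_2)$ from $w_s$. For a large $\Gamma$ of polynomial size, $\xi_1$ and $\xi_2$ have positive reduced cost whenever both are non-basic, so the proof is unaffected.

The new polytope is full-dimensional. At the point $y=\varepsilon\one$, $y_0=0$, $\xi=\varepsilon(1/s,1/s^2)$ we have $w_{s'}=\varepsilon(\one^Ta_{s'})(1-s'/s)^2$, so a slight increase of $\xi_1$ violates only $w_s\ge0$. Each floor, and each of $y_0\ge0$ and $\xi_1\ge0$, can be violated alone near the point where only $\xi_2$ is non-zero. The same holds for $\xi_2\ge0$ near $y=\varepsilon\one$, $y_0=0$, $\xi=0$, and $\sigma\ge0$ is needed for boundedness. Hence Theorem~\ref{th:entering} also holds, with $n-m=d+3$, for LPs in which every inequality defines a facet.
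\end{remark}

\begin{proof}[of Theorem~\ref{th:leaving}]
By Cramer's rule, there is an $\varepsilon>0$ of polynomial size such that, for every frame $K$, all positive violations at $p(K)$ exceed $\varepsilon\|p(K)\|_\infty$. Consider the following LP in the variables $x\in\R^S$, $z\in\R^d$ and $\sigma\in\R$:
$$\min\Big\{-\sum_{s\in S}h_sx_s:\ \sum_{s\in S}a_sx_s-\varepsilon z=0,\ \ \one^Tx+\one^Tz+\sigma=1,\ \ x,z,\sigma\ge0\Big\}.$$
It has $d+1$ equations, and its feasible region is a polytope. The vertex with $\sigma=1$ is not optimal, since any $x_s$ can be increased together with $z=a_sx_s/\varepsilon$.

For every frame $K$, the variables $\sigma$ and $x_g$, $g\in K$, form a basis of this vertex. At this basis, the reduced cost of $x_s$ is $-v_s(p(K))$, and that of $z_j$ is $-\varepsilon p_j(K)$. If $p(K)$ is infeasible, Dantzig's rule therefore selects an $x_s$ of maximum violation. The entry of its column in the row of $x_g$ is $\alpha_g$. Some $\alpha_g$ is positive, so the pivot is degenerate, and the candidates for leaving are exactly the $x_g$ with $\alpha_g>0$. Starting from $K_0$, the pivots thus form a run, and Theorem~\ref{th:system}(b) applies. \qed
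\end{proof}

\subsection{Application to perturbations}

An exchange may drop any inequality with a positive coefficient, so the last proof does not depend on the values of the basic variables. This gives a single matrix and objective function on which Dantzig's rule is slow for all right-hand sides at once.

\begin{corollary}\label{cor:rhs}
For all $d\ge2$ and $L\ge1$ there are a non-negative matrix $A$ with $d$ rows, $L(d^3+d)$ columns and at most three non-zero entries per column, and a positive vector $c$, both of size polynomial in $d$ and $L$, such that the following holds for every $b\ge0$ and every leaving rule. Started from the slack basis of $\max\{c^Tx:Ax\le b,\ x\ge0\}$, Dantzig's rule performs at least $\binom{d+L}{d}$ pivots.
\end{corollary}

\begin{proof}
Let the columns of $A$ be the $a_s$ with $s\in S\setminus K_0$, and let $c_s=h_s-\one^Ta_s>0$. Identify the slack variables with the floors. On the feasible region we then have $c^Tx=\sum_{s\in S}h_sx_s-\one^Tb$. So the bases are frames, and in the minimization form the reduced cost of $x_s$ at $K$ is $-v_s(p(K))$. Every pivot is therefore an exchange, and a basis $K$ is optimal only if $p(K)$ is feasible. \qed
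\end{proof}

The argument remains valid if $b$ is modified between pivots in any way that keeps the current basis feasible. Hence no perturbation of the right-hand side and no shifting of bounds, of any magnitude, makes Dantzig's rule polynomial. In contrast, random perturbations of this kind give polynomial bounds for the shadow vertex rule under suitable assumptions on scaling and tolerances \cite{BBHK}.

\section{An upper bound for arbitrary tie-breaking}\label{sec:upper}

We now prove Theorem~\ref{th:upper}. As in \cite{KS}, an improving feasible direction guides the choice of the entering variables. We can no longer make the variables that vanish along this direction leave the basis. Instead, we solve a smaller problem recursively until one of them has to leave. The resulting recursion is similar to those behind the subexponential randomized pivot rules of \cite{kalai-sub,MSW}. We count the detection of an unbounded improving ray as a non-degenerate pivot.

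Let $P(k,t)$ be the number of partitions of the integers $0,1,\dots,k$ into parts of size at most $t$, including the empty partition. Classifying the partitions by their largest part gives
\begin{equation}\label{eq:partitions}
P(k,0)=1,\qquad P(k,t)=\sum_{i=0}^{\min\{k,t\}}P(k-i,i).
\end{equation}

\begin{lemma}\label{lem:upper}
Let $B$ be a feasible basis of \eqref{eq:LP} with basic solution $x$. Let $Z\subseteq\{j:x_j=0\}$, and suppose that the cone
$$\mathcal C=\{y:\ Ay=0,\ y_{N\setminus Z}=0,\ y_Z\ge0\}$$
contains a vector $y$ with $c^Ty<0$. Call a pivot an \emph{exit} if it is non-degenerate or its leaving index is not in $Z$. If $k=|Z\cap B|$ and $t=|Z\cap N|-1$, then one can select entering indices from $Z$ so that an exit occurs within $P(k,t)$ simplex pivots, however ties are broken.
\end{lemma}

\begin{proof}
Pivots before the first exit exchange two indices of $Z$, so they do not change $x$, $\mathcal C$, $k$ or $t$. We use induction on $|Z|$. The cone $\mathcal C$ is pointed and lies in the $(t+1)$-dimensional space $\{y:Ay=0,\ y_{N\setminus Z}=0\}$. Hence it has an extreme ray $y$ with $c^Ty<0$, and there is a set $T\subseteq Z$ of $t$ indices with $y_T=0$.

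If $t=0$, the pivot direction of the unique index in $Z\cap N$ is a positive multiple of $y$. This index has negative reduced cost, and we let it enter. Since $y_Z\ge0$, the pivot is an exit.

Let $t\ge1$, $Z'=Z\setminus T$ and $i=|T\cap B|$. Then $|Z'\cap B|=k-i$ and $|Z'\cap N|=i+1$, and $y$ belongs to the cone defined by $Z'$ and the current basis. By induction, we obtain an exit for $Z'$ within $P(k-i,i)$ pivots, in which no index of $T$ enters. Either this is also an exit for $Z$, or it is a degenerate pivot in which an index of $T$ leaves. In the second case $i$ decreases by one, and we repeat with the same $y$ and $T$. The second case cannot occur for $i=0$. Since initially $i\le\min\{k,t\}$, the total number of pivots is at most $P(k,t)$ by \eqref{eq:partitions}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:upper}]
Apply Lemma~\ref{lem:upper} with $Z=\{j:x_j=0\}$. Then $\mathcal C$ is the cone of feasible directions at $x$, which contains an improving direction, and every exit is non-degenerate. So the vertex is left within $P(k,t)$ pivots, where $t=n-m-1$. Each partition counted by $P(k,t)$ is a multiset of at most $k$ elements of $[t]$, which gives $P(k,t)\le\binom{k+t}{k}$. Moreover, an integer $j\ge0$ has at most $e^{\pi\sqrt{2j/3}}$ partitions \cite[Theorem~14.5]{apostol}, which gives $P(k,t)\le(k+1)e^{\pi\sqrt{2k/3}}$. \qed
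\end{proof}

\section{Final Remarks}

Under the largest pivot rule, the worst-case number of degenerate pivots that the best entering rule performs at a non-optimal vertex lies between $2^{\Omega(n^{1/4})}$ and $2^{O(n^{1/2})}$. We do not know the correct exponent. Our lower bound would match if a level could be built from $O(d)$ inequalities instead of $\Theta(d^3)$.

Theorem~\ref{th:leaving} does not extend to all entering rules. The leaving rule of \cite{KS} maintains an improving feasible direction. Whichever variable enters, the non-basic part of its support does not grow. This part always contains a variable with negative reduced cost, and it shrinks when such a variable enters. So if the entering variable is drawn uniformly among those with negative reduced cost, this leaving rule escapes a non-optimal vertex after at most $(n-m)^2$ pivots in expectation. It would be interesting to know whether the steepest edge rule can be rescued by a leaving rule as well.

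Finally, our LPs have polynomial encoding length, but their coefficients have very different magnitudes, and both Dantzig's rule and the largest pivot rule depend on scaling. The results concern exact arithmetic, and say nothing about LPs with small subdeterminants. A natural next question is whether Theorem~\ref{th:entering} has an analogue for a tie-breaking rule that does not depend on scaling, such as the smallest index rule.

\end{document}
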